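# On the convergence rates of an inexact Gauss-Newton trust-region method for least-squares problems with simple bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze Porcelli's inexact Gauss-Newton trust-region method, without modification, near a zero-residual limit point. We assume a Lipschitz Jacobian and an error bound on the feasible set only. Unless the pseudoinverse of the Jacobian is locally bounded, we also require the squared residuals to be negligible compared with the forcing terms. We prove that the whole sequence converges, with residuals $O(1/k)$ and errors $O(k^{-1/2})$.

The rate is linear if the null space of the Jacobian contains a strictly feasible direction. For forcing terms of the order of the residual, it is q-quadratic if each Jacobian column belonging to an active bound is zero or lies outside the span of the other columns. When the nonzero active columns are linearly independent, this condition is also necessary for a local superlinear estimate. The sublinear and linear rates are attained on full-rank problems. In particular, the quadratic convergence previously asserted for underdetermined full-rank problems can fail on the boundary.

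**Keywords:** bound-constrained nonlinear least-squares, trust-region methods, conjugate gradients, affine scaling, error bounds, convergence rates.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\Omega}\ \theta(x)=\tfrac12\|\Theta(x)\|^2,\qquad \Omega=\{x\in\mathbb R^n: l\le x\le u\},\tag{BCLS}$$

where $\Theta:\mathbb R^n\to\mathbb R^m$ has a continuous Jacobian $J$, the bounds $l<u$ may be infinite, and $m,n$ are arbitrary. Let $\mathcal S=\{x\in\Omega:\Theta(x)=0\}$.

The `ITREBO` method of Porcelli [12] computes a Gauss-Newton step by truncated conjugate gradients (CG) and projects it onto $\Omega$. It safeguards the result with a Cauchy step in the affine scaling of Coleman and Li [4]. Theorems 3.2 ($m\ge n$) and 3.3 ($m\le n$) of [12] concern a limit point $x^*\in\mathcal S$ at which $J$ has full rank. They assert that the whole sequence converges to $x^*$, q-superlinearly if the forcing terms vanish and q-quadratically if they are of the order of the residual.

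For other methods, rank conditions have been replaced by the error bound

$$d(x,\mathcal S)\le\alpha\|\Theta(x)\|\qquad\text{for all }x\in\Omega\text{ near }x^*.\tag{1}$$

Levenberg-Marquardt methods that keep the bounds in their subproblems converge quadratically under (1) [10, 11]. For the cheaper projected method, Kanzow, Yamashita and Fukushima [10] obtain this rate by imposing the error bound at infeasible points too. Behling et al. [2, 3] prove local R-linear convergence of projected methods under weaker conditions. For unconstrained problems, Rebjock and Boumal [13] prove superlinear convergence of trust regions with truncated CG to nonisolated minimizers.

These results do not cover the Coleman-Li safeguard. Every active bound at a point of $\mathcal S$ is degenerate, and degeneracy is known to slow down affine scaling methods [8, 15]. The safeguard may replace a projected step that approaches $\mathcal S$ by a step that barely reduces $\theta$.

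Our aim is to determine the local behaviour of `ITREBO` itself. We assume (1), a locally Lipschitz Jacobian, and either a locally bounded pseudoinverse or a mild lower bound on the forcing terms.

- Theorem 3.1 proves convergence of the whole sequence, for any rank and without requiring the forcing terms to vanish. It gives sublinear, linear or quadratic rates according to the position of $\ker J(x^*)$ relative to the active bounds. It contains [12, Theorem 3.2] and the interior case of [12, Theorem 3.3].
- Theorem 3.2 shows that our condition for the fast rate is necessary for a local superlinear estimate, provided the nonzero columns of $J(x^*)$ belonging to active bounds are linearly independent.
- Section 3.3 shows that the linear rate and both sublinear exponents are attained on full-rank problems. Without (1), full rank does not even ensure convergence.

Thus **Theorem 3.3 of [12] is false at boundary points**. The gap is in its Lemma 3.8, which constructs a zero of $\Theta$ that need not belong to $\Omega$. The linear effect of a projection is familiar from [2, 3]. To our knowledge, the convergence of the safeguarded method under (1) and its exact worst-case rates are new. We do not propose a faster method than those of [10, 11], and we do not treat nonzero residuals.

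Norms are Euclidean, $A^+$ is the pseudoinverse of $A$, $e_i$ is the $i$th coordinate vector, and $P_X$ is the projection onto $X$. A subscript $k$ indicates evaluation at $x_k$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. Arithmetic is exact.

## 2 Description of the method

Let $g=\nabla\theta=J^T\Theta$. The diagonal scaling matrix $D(x)$ has entries

$$D_{ii}=\begin{cases}x_i-l_i&\text{if }g_i\ge0,\ l_i>-\infty,\\ u_i-x_i&\text{if }g_i<0,\ u_i<\infty,\\ 1&\text{otherwise.}\end{cases}$$

The model at $x_k$ is $m_k(p)=\frac12\|\Theta_k+J_kp\|^2$. The parameters $\Delta_{min}>0$, $\eta_{max}\in[0,1)$ and $\beta_1,\beta_2,\delta\in(0,1)$ are fixed.

**Algorithm 2.1:** one iteration of `ITREBO` [12]

Input: $x_k\in\Omega$, $\Delta_k\ge\Delta_{min}$, $\eta_k\in[0,\eta_{max}]$.

1. Apply CG to $J_k^TJ_kp=-g_k$ from $p=0$ and follow the polygonal path through its iterates [14]. Stop at the first iterate with $\|\nabla m_k(p)\|\le\eta_k\|g_k\|$ or where the path reaches $\|p\|=\Delta_k$, whichever comes first. Call this point $p_{tr}$.
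2. Set $\bar p=P_\Omega(x_k+p_{tr})-x_k$.
3. Let $p^C$ minimize $m_k$ over $p\in\operatorname{span}\{D_kg_k\}$ subject to $\|p\|\le\Delta_k$ and $x_k+p\in\Omega$.
4. Set $p_k=tp^C+(1-t)\bar p$, where $t\in[0,1]$ satisfies
$$m_k(0)-m_k(p_k)\ge\beta_1\big(m_k(0)-m_k(p^C)\big).\tag{2}$$
Take $t=0$ if this value is admissible, and any admissible value otherwise.
5. If
$$\theta(x_k)-\theta(x_k+p_k)\ge\beta_2\big(m_k(0)-m_k(p_k)\big),\tag{3}$$
set $x_{k+1}=x_k+p_k$. Otherwise replace $\Delta_k$ by $\delta\Delta_k$ and return to Step 1.

As in [12], we consider infinite sequences with $D_kg_k\ne0$ for all $k$. Since $P_\Omega$ is nonexpansive,

$$\|\bar p\|\le\|p_{tr}\|,\qquad \|x_k+\bar p-s\|\le\|x_k+p_{tr}-s\|\quad(s\in\Omega).\tag{4}$$

## 3 Convergence analysis

Fix $x^*\in\mathcal S$ and write $J_*=J(x^*)$.

**Assumption 1** *On a ball around $x^*$, $\|J\|\le\chi$ and $J$ is Lipschitz continuous with constant $2\gamma$.*

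**Assumption 2** *The error bound (1) holds.*

**Assumption 3** *The point $x^*$ is a limit point of $\{x_k\}$. Moreover, either $\|J(x)^+\|$ is bounded for $x\in\Omega$ near $x^*$, or $\eta_k>0$ and $\|\Theta_k\|^2/\eta_k\to0$.*

The first alternative holds if $J_*$ has full rank. Since $\|\Theta_k\|$ decreases to zero, the second holds for $\eta_k=\min\{\eta_{max},\|\Theta_k\|\}$ with $\eta_{max}>0$, and for constant positive forcing terms.

Let $\mathcal A$ be the set of indices $i$ with $x_i^*\in\{l_i,u_i\}$, and let $N$ be the orthogonal projector onto $\ker J_*$. Two further conditions will determine the rate.

**(C1)** Some $v\in\ker J_*$ has $v_i>0$ whenever $x_i^*=l_i$, and $v_i<0$ whenever $x_i^*=u_i$.

**(C2)** For each $i\in\mathcal A$, either $J_*e_i=0$ or $Ne_i=0$.

The equality $Ne_i=0$ means that the $i$th column of $J_*$ is not in the span of the other columns.

When discussing a single iteration from $x$ to $x^+$, we omit $k$ and write

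$$r=\|\Theta(x)\|,\qquad d=d(x,\mathcal S),\qquad \sigma=\|x-x^*\|,\qquad w=g^TDg.$$

We let $s$ be a nearest point to $x$ in $\mathcal S$. The letters $c,C$ denote positive constants, possibly different at each occurrence, that do not depend on $x$, $\eta$ or $\Delta$.

In Lemmas 3.1–3.5, Assumptions 1 and 2 hold and $x\in\Omega\setminus\mathcal S$ is sufficiently close to $x^*$. In particular,

$$d\le\sigma,\qquad d/\alpha\le r\le\chi d,\qquad\|\Theta+J(s-x)\|\le\gamma d^2.\tag{5}$$

**Lemma 3.1** *We have $r/(2\alpha)\le\|g\|\le\chi r$ and $cr^3\le w\le Cr^2$. Under (C1), $w\ge cr^2$.*

*Proof.* The upper bounds hold because $J$ and $D$ are locally bounded. By (5),

$$g^T(x-s)\ge r^2-\gamma d^2r\ge r^2/2,$$

so $\|g\|\ge r/(2\alpha)$. Moreover, some index $i$ satisfies $g_i(x_i-s_i)\ge r^2/(2n)$. Since $x_i-s_i$ has the sign of $g_i$, $s$ is feasible and $d\le1$, we have $D_{ii}\ge|x_i-s_i|$. Hence

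$$|g_i|\ge\frac r{2n\alpha},\qquad D_{ii}|g_i|\ge\frac{r^2}{2n},\tag{6}$$

and $w\ge cr^3$.

Under (C1), put $I=\{i\in\mathcal A:g_iv_i>0\}$ and let $I'$ be its complement in $\{1,\dots,n\}$. Since $g^Tv=\Theta^T(J-J_*)v=O(\sigma r)$,

$$\|g_I\|\le C\sum_{i\in I}g_iv_i\le C(\|g_{I'}\|+\sigma r).$$

Thus $\|g_{I'}\|\ge cr$ for small $\sigma$. If $i\in I'$ and $g_i\ne0$, then $D_{ii}$ is either $1$ or the distance to a bound that is inactive at $x^*$. These entries are bounded away from zero, so $w\ge cr^2$. □

### 3.1 Properties of the trial steps

For a consistent linear system, CG decreases the Euclidean error [9]. Hanke [7] proved a version with perturbed data, for a different stopping rule. The next lemma adapts this idea to Step 1. Define

$$\varepsilon=\varepsilon(x,\eta)=\min\Big\{\|J^+\|\,r,\ \frac r{\sqrt\eta}+\frac{r^2}\eta\Big\},$$

where the second entry is infinite if $\eta=0$.

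**Lemma 3.2** *For every radius $\Delta>0$, the step $p=p_{tr}$ satisfies*

$$\|p\|\ge\min\{\Delta,\|g\|/\chi^2\},\tag{7}$$

$$\|x+p-s\|^2\le d^2-\|p\|^2+C\varepsilon d\|p\|.\tag{8}$$

*Moreover, $p=J^Tq$ with $d\|q\|\le C\varepsilon\|p\|$. If $\varepsilon\le1$, then $\|p\|\le Cd$.*

*Proof.* Put $\rho(y)=-JJ^+(\Theta+Jy)$, so that $J^T\rho(y)=-\nabla m(y)$. For the CG iterates $p^{(i)}$, write $\rho_i=\rho(p^{(i)})$ and $h_i=J^T\rho_i$. Let $[p^{(j)},p^{(j+1)}]$ be the last segment visited in Step 1. Then $\|h_i\|>\eta\|g\|$ for $i\le j$.

The $h_i$ are mutually orthogonal, so $j<n$. The coefficients in the CG recurrences are positive, and therefore

$$p=\sum_{i=0}^ja_ih_i,\qquad a_i\ge0.$$

If the path stops before $p^{(1)}$, then $\|p\|=\Delta$. Otherwise $a_0\ge\|g\|^2/\|Jg\|^2\ge\chi^{-2}$. This proves (7).

For $i\le i'$, orthogonality gives

$$\rho_{i'}^T(\rho_i-\rho_{i'})=h_{i'}^T(p^{(i')}-p^{(i)})=0.$$

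Thus $\rho_{i'}^T\rho_i=\|\rho_{i'}\|^2$. Since $\rho(p)$ is a convex combination of $\rho_j$ and $\rho_{j+1}$, the vector $q=\sum_{i\le j}a_i\rho_i$ satisfies $\rho(p)^Tq\ge0$ and $J^Tq=p$.

Let $\xi=\rho(s-x)$. By (5), $\|\xi\|\le\gamma d^2$, whence

$$(s-x-p)^Tp=(\rho(p)-\xi)^Tq\ge-\gamma d^2\|q\|.$$

It follows that

$$\|x+p-s\|^2\le d^2-\|p\|^2+2\gamma d^2\|q\|.\tag{9}$$

Set $Q=\max_{i\le j}\|\rho_i\|/\|h_i\|$. Orthogonality and the Cauchy-Schwarz inequality give $\|q\|\le\sqrt n\,Q\|p\|$. As $\rho_i$ lies in the range of $J$, we have $Q\le\|J^+\|$. Also,

$$\|\rho_i\|^2=\rho_i^T\rho_0=\rho_i^T(J(s-x)+\xi)\le d\|h_i\|+\gamma d^2\|\rho_i\|,$$

so $\|\rho_i\|^2\le2d\|h_i\|+\gamma^2d^4$. If $\eta>0$, the inequality $\|h_i\|>\eta d/(2\alpha^2)$ yields

$$d^2Q^2\le4\alpha^2d^2/\eta+4\gamma^2\alpha^4d^4/\eta^2.$$

Hence $dQ\le C\varepsilon$. This proves the bound on $q$, and (8) follows from (9). The last assertion holds because the left side of (8) is nonnegative. □

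**Lemma 3.3** *For every radius $\Delta>0$,*

$$m(0)-m(p^C)\ge c\sqrt w\,\|p^C\|,\qquad m(0)-m(p^C)\ge c\min\{w,\sqrt w\,\Delta\}.$$

*Proof.* We have $p^C=-\tau Dg$, where $\tau$ is the smallest of $w/\|JDg\|^2$, $\Delta/\|Dg\|$ and the largest feasible step length. Thus $m(0)-m(p^C)\ge\tau w/2$. Step length $1$ is feasible because $\|g\|\le1$. Since $\|Dg\|^2\le Cw$, we obtain $\|p^C\|\le C\tau\sqrt w$ and $\tau\ge c\min\{1,\Delta/\sqrt w\}$. Both estimates follow. □

The projected step may have length of order $r$ while the decrease in $\theta$ is only of order $r^3$. The usual Łojasiewicz argument [1] therefore controls only the Cauchy part of the step. We control the other part through the distance to $\mathcal S$.

**Lemma 3.4** *There are $\bar\varepsilon\in(0,1]$ and $C_1,C_2>0$ such that, with*

$$V(x)=C_1d(x,\mathcal S)+C_2\|\Theta(x)\|^{1/2},$$

*every iteration with $\varepsilon\le\bar\varepsilon$ satisfies*

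$$r^2-(r^+)^2\ge cw,\qquad \|x^+-x\|\le V(x)-V(x^+).\tag{10}$$

*Proof.* Consider a trial step $p$ with radius $\Delta\le br$, where $b\le1$. Since $\|p\|\le\Delta$ and $\|\Theta+Jp\|\le r$,

$$\theta(x+p)-m(p)\le\gamma r\Delta^2+\tfrac12\gamma^2\Delta^4\le Cr\Delta^2.$$

By (2) and Lemmas 3.1 and 3.3,

$$m(0)-m(p)\ge c\min\{r^3,r^{3/2}\Delta\}.$$

The quotient of these two bounds is at most $Cb$. For a sufficiently small fixed $b$, every such trial therefore passes (3). The final radius is thus at least $\min\{\Delta_{min},\delta br\}=\delta br$.

From now on, all steps refer to this radius. Using Lemma 3.3 and $cr^3\le w\le Cr^2$, we obtain the first inequality in (10) and

$$\|p^C\|\le C\,\frac{r^2-(r^+)^2}{r^{3/2}}\le4C\big(\sqrt r-\sqrt{r^+}\big).\tag{11}$$

By (7), $\|p_{tr}\|\ge c_0d$ with $c_0>0$ independent of $\varepsilon$. For small $\bar\varepsilon$, inequalities (4) and (8) give

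$$\|x+\bar p-s\|\le\big(d^2-\tfrac12\|p_{tr}\|^2\big)^{1/2}\le d-\frac{\|p_{tr}\|^2}{4d}\le d-\frac{c_0}4\|\bar p\|.$$

Convexity of the norm now yields

$$d^+\le\|x^+-s\|\le d-\frac{c_0}4(1-t)\|\bar p\|+\|p^C\|.$$

Consequently,

$$\|x^+-x\|\le(1-t)\|\bar p\|+\|p^C\|\le\frac4{c_0}(d-d^+)+\Big(1+\frac4{c_0}\Big)\|p^C\|.$$

Together with (11), this proves the second inequality in (10). □

**Lemma 3.5** *Let (C2) hold, let $\varepsilon\le1$, and let $\eta$ be sufficiently small. Then $x^+=x+\bar p$ and*

$$r^+\le C(\eta+\sigma)r.\tag{12}$$

*Proof.* At the first trial $\|p_{tr}\|\le Cd<\Delta_{min}$, so CG stops by its residual test. Put $y=x+p_{tr}-s$. Then $\|y\|\le Cd$ and

$$J^TJy=\nabla m(p_{tr})-J^T(\Theta+J(s-x))=O(\eta d+d^2).$$

Hence $J_*^TJ_*y=O((\eta+\sigma)d)$. The component $y'=(I-N)y$ therefore has norm $O((\eta+\sigma)d)$.

The projection in Step 2 leaves the coordinates outside $\mathcal A$ unchanged. If $Ne_i=0$, then $(x+p_{tr})_i=s_i+y_i'$, so the projection changes this coordinate by at most $|y_i'|$. By (C2), all remaining coordinates correspond to zero columns of $J_*$. Thus $\|J_*(x+\bar p-s)\|\le2\chi\|y'\|$. Using (4), (5) and Assumption 1, we conclude that

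$$\max\{\|\Theta+J\bar p\|,\ \|\Theta(x+\bar p)\|\}\le C(\eta+\sigma)r.\tag{13}$$

No step decreases the model by more than $r^2/2$. Hence $\bar p$ passes (2) and (3) when $\eta+\sigma$ is small. □

### 3.2 Convergence of the sequence and its rate

**Theorem 3.1** *Let Assumptions 1–3 hold for a sequence generated by Algorithm 2.1.*

*i) The whole sequence converges to $x^*$ and has finite length. Moreover,*

$$\|\Theta_k\|=O(1/k),\qquad\|x_k-x^*\|=O(k^{-1/2}).$$

*ii) Under (C1), $\|\Theta_k\|$ converges to zero q-linearly and $\|x_k-x^*\|=O(\|\Theta_k\|)$.*

*iii) Under (C2), the sequence converges q-superlinearly if $\eta_k\to0$, and q-quadratically if $\eta_k=O(\|\Theta_k\|)$.*

*Proof.* Choose a ball $B$ centered at $x^*$ on which the lemmas apply. By Assumption 3, after shrinking $B$ we have $\varepsilon(x_k,\eta_k)\le\bar\varepsilon$ whenever $k$ is large and $x_k\in B$.

The function $V$ is continuous and nonnegative, and $V(x^*)=0$. We can therefore choose a large $k_0$ such that $\sigma_{k_0}+V(x_{k_0})$ is less than the radius of $B$. By (10) and induction, all later iterates stay in $B$, and the sum of their step lengths is at most $V(x_{k_0})$. So the sequence converges, and its limit must be $x^*$. Summing (10) from $k$ onwards gives

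$$\sigma_k\le V(x_k)\le C\sqrt{r_k}.$$

By (10) and Lemma 3.1, $r_k^2-r_{k+1}^2\ge cr_k^3$. It follows that $r_k-r_{k+1}\ge cr_k^2/2$ and $1/r_{k+1}-1/r_k\ge c/2$. This proves i).

Under (C1) we have $w_k\ge cr_k^2$, so (10) gives q-linear convergence of $r_k$. Lemmas 3.2 and 3.3 give $\|p_k\|\le C(d_k+r_k^2/\sqrt{w_k})\le Cr_k$. Summation proves ii).

Under (C2) with $\eta_k\to0$, Lemma 3.5 applies for all large $k$. Then $r_{k+1}\le r_k/2$ and $\|p_k\|\le Cr_k$, so $\sigma_k\asymp r_k$. Now (12) reads

$$\sigma_{k+1}\le C(\eta_k+\sigma_k)\sigma_k,$$

which proves iii). □

If $J_*$ has full column rank, then $N=0$ and (1) holds by [12, Lemma 3.3]. If $J_*$ has full row rank and $x^*$ is interior, then $\mathcal A$ is empty and (1) follows from the implicit function theorem. Part iii) thus contains these two cases of [12].

Condition (C2) also holds when the error bound is valid at infeasible points, as assumed in [10]. Indeed, for $v\in\ker J_*$ that bound gives $d(x^*\pm\lambda v,\Omega)=O(\lambda^2)$, so $v_i=0$ for $i\in\mathcal A$. Our hypothesis is strictly weaker: $\Theta(x)=x_2+x_1^2$ with $x_1\ge0$ satisfies (1) and (C2) at the origin, but has infeasible zeros arbitrarily close to it.

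We turn to necessity. Let $T$ be the tangent cone of $\Omega$ at $x^*$.

**Theorem 3.2** *Let Assumptions 1 and 2 hold, and consider one iteration from $x\in\Omega\setminus\mathcal S$ with $\eta=\|\Theta(x)\|$.*

*i) If $NT\not\subset T$, there are $h\in T$ and $\varrho\in(0,1)$ such that $r^+/r\to\varrho$ as $x=x^*+\lambda h$ and $\lambda\downarrow0$.*

*ii) Suppose that the nonzero columns $J_*e_i$, $i\in\mathcal A$, are linearly independent. Then $r^+=o(r)$ as $x\to x^*$ if and only if (C2) holds.*

*Proof.* For $h\in T\setminus\ker J_*$ define

$$R(h)=\|J_*P_T(Nh)\|/\|J_*h\|.$$

Choose $h_1\in T$ with $z=Nh_1\notin T$. Then $J_*h_1\ne0$. The nonzero vector $z^\circ=z-P_Tz$ belongs to the polar cone of $T$ and is orthogonal to $P_Tz$. If $R(h_1)=0$, then $z^\circ\in\ker J_*$ and

$$\|z^\circ\|^2=(z^\circ)^Tz=(z^\circ)^Th_1\le0,$$

a contradiction. Hence $R(h_1)>0$.

By Gordan's theorem of the alternative, either (C1) holds with some $v$, or $T$ contains a nonzero vector $\mu$ orthogonal to $\ker J_*$. In the first case, $R(h_1+bv)$ is continuous for $b\ge0$ and vanishes for large $b$. In the second, $R(h_1+b\mu)$ is positive for large $b$ and tends to zero. In both cases we find $h$ with $0<\varrho:=R(h)<\sqrt{1-\beta_1}$.

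At $x=x^*+\lambda h$ we have $d\asymp r\asymp\lambda$ and $\varepsilon\to0$. Lemma 3.2 gives $p_{tr}=O(\lambda)$ and

$$Np_{tr}=N(J-J_*)^Tq=o(\lambda).$$

The CG residual test gives $J_*^TJ_*(\lambda h+p_{tr})=O(\lambda^2)$. Therefore

$$x+p_{tr}=x^*+\lambda Nh+o(\lambda),\qquad x+\bar p=x^*+\lambda P_T(Nh)+o(\lambda).$$

Both $\|\Theta+J\bar p\|/r$ and $\|\Theta(x+\bar p)\|/r$ tend to $\varrho$. By the choice of $\varrho$, the step $\bar p$ passes (2) and (3) for small $\lambda$. This proves i).

Sufficiency in ii) is Lemma 3.5. Conversely, if $r^+=o(r)$, then $NT\subset T$ by i). For $j\notin\mathcal A$ we have $\pm e_j\in T$, so $N_{ij}=0$ for all $i\in\mathcal A$. By symmetry, $Ne_i$ is supported in $\mathcal A$ for each $i\in\mathcal A$. As it lies in $\ker J_*$, the independence hypothesis confines its support to indices $j$ of zero columns. For these indices $Ne_j=e_j$. If $J_*e_i\ne0$, it follows that $(Ne_i)_j=(Ne_j)_i=0$ for all of them, and so $Ne_i=0$. □

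**Remark 3.1** If $J_*$ has full rank and (C1) holds, the necessary condition $NT\subset T$ can replace (C2) in Theorem 3.1 iii). In that case $x_k+p_{tr}$ is within $O((\eta_k+\sigma_k)\sigma_k)$ of the feasible point $x^*+N(x_k-x^*)$, and by (4) so is its projection. Since $\sigma_k=O(r_k)$ by part ii), estimate (13) follows and the rest of the proof is unchanged.

**Remark 3.2** Suppose that $D_{ii}$ is replaced by $D_{ii}/(D_{ii}+|g_i|)$, with $0/0=0$. This is a scaling of the type used in [6]. Lemma 3.3 remains valid, and (6) gives $w\ge cr^2$ for the new scaling. Theorem 3.1 ii) then holds without (C1).

### 3.3 Sharpness of the results

All examples in this section satisfy the hypotheses of [12, Theorem 3.3]. The parameters of the method are arbitrary and fixed.

**Proposition 3.1** *Under the hypotheses of Theorem 3.1 ii), convergence can be exactly linear, even when $\Theta$ is linear with full rank and $\eta_k=0$.*

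*Proof.* Let $\Theta(x)=ax_1+x_2$ with the single bound $x_1\ge0$. Choose $a>0$ so that $\varrho=a^2/(1+a^2)$ satisfies $1-\varrho^2\ge\beta_1$. At $(0,r)$ with $0<r<\Delta_{min}$, CG returns $-r(a,1)/(1+a^2)$. The projected point is $(0,\varrho r)$, and it passes (2) and (3). Both (1) and (C1) hold at the origin, the latter with $v=(1,-a)$. □

The next example holds for every rule for choosing $t$ in Step 4.

**Theorem 3.3** *There are a box and a quadratic map $\Theta:\mathbb R^5\to\mathbb R^3$, with full-rank Jacobian everywhere, that have the following property. From suitable starting points, every run of Algorithm 2.1 with $\eta_k\le\|\Theta_k\|$ converges to a point $x^*\in\mathcal S$ satisfying (1), and*

$$\|\Theta_k\|\asymp1/k,\qquad\|x_k-x^*\|\asymp k^{-1/2}.$$

*Proof.* In this proof, subscripts on $x$ and $g$ denote coordinates. Put $y=x_4+x_5$, $z=x_4-x_5$, and

$$\Theta(x)=\big(x_1+(G+1)x_2+Gx_3+\tfrac K2y^2,\ \ x_2+x_3,\ \ y\big),$$

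$$\Omega=[0,\infty)^3\times[-\tfrac13,\tfrac23]\times[-\tfrac23,\tfrac13].$$

The Jacobian has rank three. On $\Omega$ the first residual is at least $x_1+x_2+x_3$, so (1) holds at every solution with $|z|\le1/6$.

We choose $G$ large, then $K$ large, and then $a_0>0$ small. Constants in $O(\cdot)$ and $\asymp$ may depend on $G$ and on the parameters of the method. They are independent of $K$, because we require $K^2a_0\le1$. The symbol $o(1)$ denotes a quantity that can be made arbitrarily small by taking $G$ large and then $a_0$ small.

Consider points with $x_2=0$, and let $a$ be the first component of $\Theta(x)$. Then

$$g=\big(a,\ (G+1)a+x_3,\ Ga+x_3,\ \tilde y,\ \tilde y\big),\qquad\tilde y=(1+Ka)y.$$

Define

$$\kappa=1+|y|,\qquad W=x_1g_1^2+x_3g_3^2,\qquad\omega=\kappa\tilde y^2/W,$$

$$L=\ln(1+\beta_1/2),\qquad\lambda=\ln\omega-Ka(1+\cosh L).$$

Let $\mathcal R$ be the set on which

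$$x_2=0,\quad0<x_1\le a_0,\quad0\le x_3\le G^{-3/2}x_1,\quad0<|y|\le x_1,\quad|z|\le\tfrac16,\quad|\lambda|\le L.$$

By continuity in $y$, it contains points with $z=0$. On $\mathcal R$,

$$a=(1+o(1))x_1,\qquad W\asymp a^3,\qquad\frac1{1+\beta_1}\le\omega\le1+\beta_1,\qquad|y|\asymp a^{3/2}.$$

We examine one iteration from a point of $\mathcal R$.

*The Cauchy step.* The first three diagonal entries of $D$ are $x_1,0,x_3$. The last two satisfy

$$D_{44}+D_{55}=\kappa,\qquad-\tilde y(D_{44}-D_{55})=|\tilde y|(\tfrac13-z).\tag{14}$$

Thus $g^TDg=W(1+\omega)$ and $JDg=(O(a^2),O(a^2),\kappa\tilde y)$. The unconstrained minimizer along $-Dg$ has step length

$$\tau=(1+1/\omega)(1+O(a)).$$

For small $a_0$, it is feasible and lies inside the trust region. Hence $p^C=-\tau Dg=O(a^{3/2})$, and

$$m(0)-m(p^C)=\tfrac12\tau W(1+\omega)\asymp a^3.$$

*The projected step.* We have $J=J(0)+O(Ka^{3/2})$, and $\ker J(0)$ is spanned by $(1,-1,1,0,0)$ and $(0,0,0,1,-1)$. Since $p_{tr}$ lies in the range of $J^T$ and $\eta=O(a)$, we have $p_{tr}=-J^+\Theta+O(a^2)$. With $b=(x_1+x_3)/3$, this gives

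$$x+\bar p=(b,\ 0,\ b,\ z/2,\ -z/2)+O(a^2),$$

where the second coordinate is exactly zero. Consequently,

$$\nabla m(p^C)^T(\bar p-p^C)=g^T\bar p+O(a^{5/2})=(1+o(1))Gab.$$

By convexity of $m$, every $t\in[0,1]$ satisfying (2) obeys

$$(1-t)Gab\le(1-\beta_1+o(1))\,\tau W\,\frac{1+\omega}2.\tag{15}$$

In particular, $1-t=O(a)$ and the trial step is $O(a^{3/2})$. The error of the model at this step is $O(Ka^4)$, whereas the predicted decrease is at least $ca^3$. So (3) holds at the first trial.

*The first three coordinates.* We have $x_2^+=0$ and

$$x_1^+=tx_1(1-\tau a)+(1-t)(b+O(a^2)),$$

$$x_3^+=tx_3(1-\tau g_3)+(1-t)(b+O(a^2)).$$

Therefore

$$x_1-x_1^+\asymp a^2,\qquad x_3^+-x_3=O(a^2).\tag{16}$$

If $x_3\le\frac12G^{-3/2}x_1$, then (16) implies $x_3^+\le G^{-3/2}x_1^+$. Otherwise $W=(1+o(1))G^2a^2x_3$. Since $(1-\beta_1)(1+\beta_1/2)<1-\beta_1/2$, inequality (15) then gives

$$(1-t)(b+O(a^2))\le(1-\beta_1/2)\tau Gax_3,\qquad1-t\le3\sqrt G\,\tau a.$$

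It follows that

$$x_3^+/x_3\le1-\tfrac12\beta_1G\tau a,\qquad x_1^+/x_1\ge1-(1+3\sqrt G)\tau a.$$

For large $G$ the ratio $x_3/x_1$ decreases. In both cases its upper bound is preserved.

*The variable $\lambda$.* By (14) and $1-t=O(a)$,

$$y^+=t(y-\tau\kappa\tilde y)+O(a^3)=-\frac y\omega\big(1+Ka(1+\omega)+O(a)\big).$$

In particular, $0<|y^+|\le x_1^+$. Together with (16), this shows that $a$, $W$, $\kappa$ and $1+Ka$ all change by factors $1+O(a)$. Hence

$$\ln\omega^+=-\ln\omega+2Ka(1+\omega)+O(a),$$

and therefore

$$\lambda^+=-\lambda+2Ka(e^\lambda-\cosh L)+O(a).$$

Without the remainder, the right side is decreasing in $\lambda\in[-L,L]$. Its values at the endpoints are $\pm(L-2Ka\sinh L)$. The remainder constant is independent of $K$, so for large $K$ we obtain $|\lambda^+|\le L$.

*Conclusion.* By (14),

$$z^+-z=t\tau|\tilde y|(\tfrac13-z)+O(a^3)\asymp a^{3/2},$$

and this increment is positive. Start in $\mathcal R$ with $z=0$. While the iterates remain in $\mathcal R$, (16) shows that $1/x_1$ increases at each iteration by an amount between two positive constants. The total increase of $z$ is thus $O(\sqrt{a_0})$, and the iterates never leave $\mathcal R$.

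At iteration $k$ we therefore have $\|\Theta\|\asymp a\asymp1/k$. The variable $z$ increases to a limit, and its distance from that limit is of exact order $\sum_{j\ge k}j^{-3/2}\asymp k^{-1/2}$. The variables $x_1,x_2,x_3,y$ are $O(1/k)$. This proves both assertions. □

Finally, full rank cannot take the place of Assumption 2.

**Proposition 3.2** *There are a $C^\infty$ map $\Theta:\mathbb R^3\to\mathbb R$, with full-rank Jacobian everywhere, and a bounded run of Algorithm 2.1 with $\eta_k=0$ whose limit points form a circle in $\mathcal S$.*

*Proof.* For $k\ge1$ put

$$y_k=(1+1/k)(\cos\ln k,\ \sin\ln k),\qquad s_k=y_{k+1}-y_k.$$

Then $\|s_k\|\ge1/(2k^2)$ and $s_k\to0$. The balls of radius $1/(5k^2)$ around the points $y_k$ are disjoint. Let $\psi$ be smooth, supported in the unit disc and equal to $1$ near the origin. Define

$$f(y)=\sum_{k\ge1}\frac1{k!}\,\psi\big(5k^2(y-y_k)\big)\Big(1-\frac{s_k^T(y-y_k)}{\|s_k\|^2}\Big).$$

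This series and all its termwise derivatives converge uniformly. Take $\Theta(\zeta,y)=\zeta+f(y)$ with the single bound $\zeta\ge0$.

At $(0,y_k)$ we have $r=1/k!$, $D=\operatorname{diag}(0,1,1)$ and $\nabla f(y_k)=-rs_k/\|s_k\|^2\to0$. For large $k$ the Cauchy step is $(0,s_k)$, and it reduces the model to zero. The projected CG step only reduces the linearized residual to $r/(1+\|\nabla f(y_k)\|^2)$, so it fails (2). The admissible choice $t=1$ passes (3), since the ratio of actual to predicted decrease is $1-(k+1)^{-2}$.

Started at a large index, the method thus follows the points $(0,y_k)$. Their limit points form a circle on which $\Theta$ vanishes. □
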